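# Embarrassingly Parallel GFlowNets under Average-Case Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel GFlowNets combine $N$ locally trained samplers, in one communication round, into a sampler for the product of their targets. The known guarantee asks every local model to be nearly balanced on *every* trajectory, whereas training controls only averages. We show that the existing aggregation rule can fail completely while the local losses tend to zero, and we give a rule that needs only average accuracy. Each client sends one extra scalar, which the server uses to cap that client's influence. The total variation error is then at most four times an explicit quantity, the *exposure* of the target to the local errors. We prove matching lower bounds, including the exact minimax error under bounded density ratios. For parallel Bayesian inference, we also show that a calibrated product has expected KL error at most the sum of the expected local KL errors, with no dependence on dimension or overlap.

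## I. Introduction

Generative flow networks (GFlowNets; Bengio et al., 2023) build a discrete object step by step, and are trained so that its law is proportional to a reward. In parallel Bayesian inference and in multi-objective design, that reward is a product $R_1\cdots R_N$ whose factors are held by different clients. Following embarrassingly parallel MCMC (Neiswanger et al., 2014), da Silva et al. (2024a) proposed EP-GFlowNets: each client fits its own factor, and a server merges the fitted policies through an *aggregating balance* (AB) condition.

Their Theorem III.1 shows that AB is correct for exactly balanced clients. Their Theorem III.4 extends this to approximate balance. If client $n$'s balance ratio lies in $[1-\alpha_n,1+\beta_n]$ on every trajectory, the Jeffreys divergence between the aggregate and the target is at most

$$L=\sum_{n=1}^N\log\frac{1+\beta_n}{1-\alpha_n}.\tag{1}$$

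One badly fitted trajectory, out of exponentially many, makes (1) uninformative. This reflects a real weakness of the rule, since a spurious mode of vanishing mass can take over a product. Such failures are known in parallel MCMC, where the remedies of Nemeth and Sherlock (2018) and de Souza et al. (2022) use further communication. Bounds in terms of the average loss are now available for a single GFlowNet (Hu et al., 2026), but they do not carry over to products.

We show that average accuracy suffices in a single round if the server aggregates differently. Our **contributions** are:

1. We introduce *capped aggregation* and bound its error when the hypothesis behind (1) may fail on some of the probability mass (Theorem III.2). A sharpened form of (1) is a special case. A self-tuning version needs no knowledge of the local errors or of the overlap between targets (Corollary III.3).
2. We show that the bound is optimal up to a universal constant around every instance without a dominant atom. Under bounded density ratios, we find the minimax error exactly (Theorem III.4).
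3. For well-specified Bayesian models, we give an aggregator whose expected error is additive in the local errors (Theorem III.5). Under the hypothesis of (1), its expected Jeffreys error is at most half the sum of the *squares* of the terms in (1).

## II. Preliminaries

**Notation.** We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathcal D_J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$, and $u_+=\max(u,0)$. Inequalities and quotients of vectors are coordinatewise. Throughout, $N\ge2$.

**Generative flow networks.** Fix a finite directed acyclic state graph with initial state $s_o$ and terminal states $\mathcal X$, in which every state lies on a complete trajectory. We write $\tau\rightsquigarrow x$ if the complete trajectory $\tau$ terminates at $x$. A forward policy gives a law $p_F(\tau)$ on complete trajectories, and a backward policy gives a law $p_B(\tau|x)$ on those terminating at $x$. Policies are positive on all edges, and rewards are positive.

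We use the following standard fact (Malkin et al., 2022; Bengio et al., 2023). For every reward $R$ and every $p_B$, some pair $(Z,p_F)$ satisfies *trajectory balance* (TB):

$$Zp_F(\tau)=R(x)p_B(\tau|x)\quad\text{for all }\tau\rightsquigarrow x.$$

The terminal law of any such $p_F$ is proportional to $R$.

**Problem statement.** Client $n$ has target $\pi_n=R_n/Z_n$ and policies $p_F^{(n)},p_B^{(n)}$, with terminal law $q_n$. The server receives the policies and cannot evaluate any reward. It must approximate $\pi\propto\prod_n\pi_n$.

Let $\Omega$ be the set of tuples $\omega=(x,\tau_1,\dots,\tau_N)$ with $\tau_n\rightsquigarrow x$ for all $n$. Put

$$\mu(\omega)=\prod_np_B^{(n)}(\tau_n|x),\qquad W_n(\omega)=\frac{p_F^{(n)}(\tau_n)}{p_B^{(n)}(\tau_n|x)},\qquad Q=\prod_nW_n,$$

and write $\int f=\sum_\omega\mu(\omega)f(\omega)$. If $f$ depends only on $x$, then $\int f=\sum_xf(x)$. Thus $\pi$, $\pi_n$ and $W_n$ are all probability densities with respect to $\mu$. To draw from the density $W_n$, run client $n$ forward and then run the other clients backward from the resulting $x$.

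The **local error** of client $n$ is

$$\varepsilon_n=\tfrac12\int|W_n-\pi_n|.$$

It is the total variation distance between the trajectory laws $p_F^{(n)}(\tau)$ and $\pi_n(x)p_B^{(n)}(\tau|x)$, which TB training tries to match. In this notation, (1) assumes $1-\alpha_n\le W_n/\pi_n\le1+\beta_n$ everywhere.

## III. Method

Section III.1 defines capped aggregation and bounds its error, and Section III.2 shows that the bound is optimal. Section III.3 treats Bayesian targets. All proofs are in Appendix A.

### III.1. Capped aggregation

The AB condition evaluates all clients on the same trajectory. Its solution samples proportionally to

$$\mathbb E_{\tau\sim p_B(\cdot|x)}\prod_n\frac{p_F^{(n)}(\tau)}{p_B^{(n)}(\tau|x)},\tag{2}$$

where $p_B$ is the server's backward policy (da Silva et al., 2024a, Remark III.3). We instead give each client its own trajectory. For $g:\Omega\to(0,\infty)$, define

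$$R_g(x)=\mathbb E\,g(x,\tau_1,\dots,\tau_N),\qquad\tau_n\sim p_B^{(n)}(\cdot|x)\text{ independently},$$

and let $\hat\pi_g\propto R_g$. The following elementary observation lets the server train a GFlowNet for $\hat\pi_g$.

**Proposition III.1 (Aggregation loss).** *Fix $p_B$ and a full-support law $\nu$ on complete trajectories, and put $F(\tau)=Zp_F(\tau)/p_B(\tau|x)$. Draw $\tau\sim\nu$, and then draw $\tau_1,\dots,\tau_N$ as above from its terminal state $x$. A pair $(Z,p_F)$ minimizes*

$$\mathbb E\left[\frac{g(x,\tau_1,\dots,\tau_N)}{F(\tau)}+\log F(\tau)\right]$$

*if and only if it satisfies TB for $R_g$, and it then samples from $\hat\pi_g$. Moreover, $\hat\pi_Q\propto\prod_nq_n$, whether or not the clients are balanced.*

The choice $g=Q$ is therefore exact as soon as the terminal laws are right. It is still vulnerable to spurious modes, so we cap it. For $c\in[0,\infty)^N$, let

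$$g_c=\min\{Q,\ c_1W_1,\dots,c_NW_N\},\qquad M(c)=\int g_c,\qquad\hat\pi_c=\hat\pi_{g_c}.\tag{3}$$

The cap $c_n$ limits the factor by which the other clients can amplify client $n$'s mass. If $M(c)=0$, we let $\hat\pi_c$ be arbitrary.

To state the guarantee, define the **exposure** of the target at $t\in[0,\infty)^N$ by

$$\Phi(t)=\max\Big\{\sum_x\pi(x)\sum_nh_n(x)\ :\ h_n\ge0,\ \ \sum_nh_n\le1,\ \ \sum_x\pi_n(x)h_n(x)\le t_n\Big\}.\tag{4}$$

It is the largest target mass that can be covered by fractional sets of probability at most $t_n$ for client $n$. Linear programming duality, with a multiplier $C_n$ for each budget $t_n$, gives

$$\Phi(t)=\min_{C\ge0}\Big\{\sum_x\big(\pi(x)-\min_nC_n\pi_n(x)\big)_++C\cdot t\Big\}.\tag{5}$$

Hence $\Phi$ is nondecreasing and concave, $\Phi(0)=0$, and $\Phi(kt)\le k\Phi(t)$ for $k\ge1$. If $\pi\le C_n\pi_n$ for all $n$, then $\Phi(t)\le C\cdot t$.

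**Theorem III.2 (Aggregation under average-case errors).** *Let $0<a_n\le b_n$ and $L=\sum_n\log(b_n/a_n)$. Suppose that, for every $n$,*

$$\int(a_n\pi_n-W_n)_+\le\gamma_n,\qquad\int(W_n-b_n\pi_n)_+\le\eta_n.\tag{6}$$

*Let $\hat c$ maximize the concave function $M(c)-2\,c\cdot\eta$ over $c\ge0$. Then*

$$\mathrm{TV}(\hat\pi_{\hat c},\pi)\le\tanh\frac L4+e^L\,\Phi\!\left(\frac{\gamma+2\eta}{a}\right).\tag{7}$$

*If $\gamma=\eta=0$, then also $\mathcal D_J(\hat\pi_{\hat c},\pi)\le L\tanh(L/4)$.*

The case $\gamma=\eta=0$, $a_n=1-\alpha_n$, $b_n=1+\beta_n$ is the hypothesis of (1). There the caps are inactive, and the improvement from $L$ to $L\tanh(L/4)$ follows from an inequality of Cohen and Fausti (2023). The new content lies in positive $\gamma$ and $\eta$, which allow arbitrarily large imbalance on individual trajectories.

The server needs only $\eta$ to compute $\hat c$. This matters because $\eta_n$ measures mass that the client produces in excess, which is visible in its own samples. Missing mass, measured by $\gamma_n$, need not be visible.

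**Corollary III.3 (One scalar per client).** *Let $\zeta_n=\log(W_n/R_n)$ be client $n$'s balance residual, and let $\bar\zeta_n$ be its smallest median under $p_F^{(n)}$. If each client reports*

$$\eta_n=\mathbb E_{p_F^{(n)}}\big(1-e^{\bar\zeta_n-\zeta_n}\big)_+,$$

*then, for all rewards and all local policies,*

$$\mathrm{TV}(\hat\pi_{\hat c},\pi)\le\Phi(4\varepsilon)\le4\,\Phi(\varepsilon).$$

Nobody in this protocol knows $\varepsilon$, $\Phi$ or any partition function. Section IV.2 shows that the scalar cannot be omitted. Appendix B.1 implements the protocol with sample sizes independent of $|\mathcal X|$, and samples from the aggregate without any further training.

### III.2. Optimality

An *aggregator* is any rule that maps the local policies to a law on $\mathcal X$. Its computation is unrestricted, and it may depend on the constants $t$ and $C$ below.

**Theorem III.4 (Optimal error).**

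*(a) Let $C_n\ge2$ and $t_n\geq0$, with $C\cdot t\le\frac12$. Over all state graphs, targets and clients with $\pi\le C_n\pi_n$ and $\varepsilon_n\le t_n$ for all $n$,*

$$\inf_{\text{aggregators}}\ \sup\ \mathrm{TV}(\hat\pi,\pi)=\sum_nC_nt_n.$$

*A capped product (3) attains the infimum. The lower bound persists if the server also receives the scalars of Corollary III.3.*

*(b) Fix any state graph, any $t\ge0$, and any targets with $\max_x\pi(x)\le\frac23$. There is a second family of targets, with exposure $\Phi'(t)\le2\Phi(t)$, and there are local policies whose errors are at most $t$ for both families, such that every aggregator has TV error at least $\Phi(t)/31$ on one of the two families.*

In (b), Theorem III.2 with $a=b=1$ and $\gamma=\eta=t$ gives error at most $6\Phi(t)$ on both families. The exposure therefore determines the attainable error up to constants that depend on neither $N$ nor the graph.

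### III.3. Calibrated aggregation for Bayesian inference

The exposure is large when $\pi$ lies in the tails of the $\pi_n$, because the clients' errors may fall exactly there. In Bayesian inference, however, a client makes its errors without seeing the other clients' data. This permits a much stronger bound on average over the data.

Let $X$ have a positive prior $p$, and let the data shards $\mathcal D_1,\dots,\mathcal D_N$ be independent given $X$, with positive likelihoods. In this subsection, $\pi_n=p(\cdot|\mathcal D_n)$ and

$$\pi=p(\cdot|\mathcal D_1,\dots,\mathcal D_N)\propto p\prod_n\frac{\pi_n}{p}.$$

For a uniform prior this is the product target above. Client $n$ obtains $q_n$ by any procedure that uses only $\mathcal D_n$ and independent private randomness.

Let $\bar q_n=\mathbb Eq_n$. It depends on the model and the training procedure, but not on the observed data. Define

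$$\hat\pi_{\rm cal}\propto p\prod_n\frac{q_n}{\bar q_n},\qquad\hat\pi_{\rm raw}\propto p\prod_n\frac{q_n}{p}.$$

Both have the form $\hat\pi_g$, with $g$ equal to $Q$ times a function of $x$.

**Theorem III.5 (Local errors add).** *With expectations over the data and the private randomness:*

*(a)* $\ \mathbb E\,\mathrm{KL}(\pi\|\hat\pi_{\rm cal})\le\sum_n\big[\mathbb E\,\mathrm{KL}(\pi_n\|q_n)-\mathrm{KL}(p\|\bar q_n)\big]$.

*(b)* $\ \mathbb E\,\mathrm{TV}(\pi,\hat\pi_{\rm cal})\le4\sum_n\mathbb E\,\mathrm{TV}(\pi_n,q_n)$.

*(c) If $a_n\le q_n/\pi_n\le b_n$ almost surely for positive constants $a_n,b_n$, and $L_n=\log(b_n/a_n)$, then* $\ \mathbb E\,\mathcal D_J(\pi,\hat\pi_{\rm cal})\le\frac12\sum_nL_n^2$.

*(d)* $\ \mathbb E\,\mathrm{KL}(\pi\|\hat\pi_{\rm raw})\le\sum_n\mathbb E\,\mathrm{KL}(\pi_n\|q_n)+\log\sum_xp(x)\prod_n\frac{\bar q_n(x)}{p(x)}$.

*For every $L_1,\dots,L_N\geq0$, there are a model and clients as in (c) for which no aggregator improves on (a), and every aggregator has $\mathbb E\,\mathcal D_J\ge\frac12\sum_n\tanh^2(L_n/2)$.*

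To keep the error below a fixed level, (1) asks for $L_n$ of order $1/N$, while (c) asks only for order $1/\sqrt N$. The last term in (d) is at most $\sum_n\log b_n$ whenever $q_n\le b_n\pi_n$. So, even without calibration, the pointwise lower bound in (1) can be replaced by an average.

**Remark III.6 (Calibration from symmetry).** Computing $\bar q_n$ may be expensive in general, but symmetry can make it unnecessary. Suppose that $p$ is uniform, and that a group of automorphisms of the state graph acts transitively on $\mathcal X$ and preserves the law of the random function $R_n$. An example is linear regression with coefficients in $\{\pm1\}^d$ and independent centered Gaussian covariates, under sign flips.

The client draws a uniform group element $\sigma$, trains a model $q'$ using only $R_n\circ\sigma$, and returns $q'\circ\sigma^{-1}$. Since $R_n\circ\sigma$ is independent of $\sigma$, so is $q'$. Transitivity then gives $\bar q_n=p$, so (a)–(c) hold for the plain product $\hat\pi_Q$.

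## IV. Examples

The following examples are computed analytically. We report no numerical experiments.

### IV.1. Correct but unbalanced clients

**Task description.** Two trajectories lead to $x$ and one leads to $y$. All rewards and backward policies are uniform. Every client gives the three trajectories probabilities $\frac38,\frac18,\frac12$, so $q_n=\pi_n$.

**Results.** By (2), AB gives $x$ odds $\frac12\big[(3/2)^N+(1/2)^N\big]$ against $y$, although the correct odds are $1$. Its correctness thus requires local TB, which the proof of da Silva et al. (2024a) uses, and not merely correct terminal laws. In contrast, $\hat\pi_Q=\pi$.

### IV.2. Spurious modes

**Task description.** The graph has depth one and $m$ terminal states, and all rewards are uniform. With probability $\theta=m^{-1/3}$, clients 1 and 2 output a fixed state $x_0$, and otherwise they sample uniformly. All other clients are exact. Each mean squared TB residual, under the client's policy or the uniform one, is at most $(\theta+1/m)\log^2m+\log^2(1-\theta)$, which tends to zero.

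**Results.** We have $q_1(x_0)q_2(x_0)\ge\theta^2$ and $\sum_{x\ne x_0}q_1(x)q_2(x)\le1/m=\theta^3$. Hence AB puts mass at least $1-\theta$ on $x_0$, and its TV error tends to **one**. Since $\pi=\pi_n$, Corollary III.3 bounds the error of capped aggregation by $8\theta$, which tends to **zero**.

The same policies are exact for the rewards $R_n=q_n$. So any aggregator that sees only the policies, and is correct for exact clients, must return the AB answer here. In particular, no such aggregator can guarantee error $O(\Phi(\varepsilon))$.

## V. Conclusions

One-round aggregation of GFlowNets does not need uniform control of the local models. With one extra scalar per client, capping achieves an error of the order of the exposure, and this order is optimal. In well-specified Bayesian models, calibration removes the dependence on overlap in expectation.

Three limitations remain. The instance-wise lower bound excludes targets with an atom heavier than $2/3$, and it concerns servers that see only the policies and the error budgets. We give no efficient way to compute $\bar q_n$ outside symmetric models. Finally, we do not analyze the optimization of the server's neural network.

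## A. Proofs

### A.1. Auxiliary lemmas

For $u,c\in[0,\infty)^N$, let $f_c(u)=\min\{\prod_nu_n,\ c_1u_1,\dots,c_Nu_N\}$, so that $g_c=f_c(W)$.

**Lemma A.1.** *For all $u,v\geq0$, $\ (f_c(u)-f_c(v))_+\le\sum_nc_n(u_n-v_n)_+$.*

*Proof.* As a function of $u_n$ alone, $f_c$ has the form $\min\{ku_n,k'\}$ with $0\le k\le c_n$. It is therefore nondecreasing and $c_n$-Lipschitz. Change one coordinate at a time. ∎

**Lemma A.2.** *On a finite measure space, let $g,P\ge0$ have positive integrals $M$ and $K$. Then*

$$\mathrm{TV}(g/M,P/K)\le\frac1K\max\Big\{\int(g-P)_+,\ \int(P-g)_+\Big\}.$$

*Proof.* If $M\ge K$, then $(g/M-P/K)_+\le(g-P)_+/K$. Otherwise $(P/K-g/M)_+\le(P-g)_+/K$. Both left-hand sides integrate to the TV distance. ∎

The TV bound in the next lemma is Theorem 5.1 of Cohen and Fausti (2023). We include a proof for completeness.

**Lemma A.3.** *If $p,q$ are positive densities on a finite set and $\max(q/p)\le e^L\min(q/p)$, then $q\le e^Lp$, $\mathrm{TV}(p,q)\le\tanh(L/4)$ and $\mathcal D_J(p,q)\le L\tanh(L/4)$.*

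*Proof.* Assume $L>0$ and put $u=\min(q/p)$. Then $u\le1\le ue^L$, which gives $q\le e^Lp$. Bounding $r\mapsto(r-1)_+$ by its chord on $[u,ue^L]$ yields

$$\mathrm{TV}(p,q)\le\frac{(1-u)(ue^L-1)}{u(e^L-1)}=\frac{e^L+1-ue^L-u^{-1}}{e^L-1}\le\frac{(e^{L/2}-1)^2}{e^L-1}=\tanh\frac L4.$$

Finally, $\mathcal D_J(p,q)=\int(q-p)\big(\log(q/p)-\log u-L/2\big)\le L\cdot\mathrm{TV}(p,q)$. ∎

### A.2. Proof of Proposition III.1

Given $\tau$, the expected loss is $R_g(x)/F(\tau)+\log F(\tau)$. As a function of $F(\tau)>0$, it has the unique minimizer $R_g(x)$. A TB solution for $R_g$ attains all these minima simultaneously. Since $\nu$ has full support, the minimizers are exactly the TB solutions. By independence,

$$R_Q(x)=\prod_n\sum_{\tau_n\rightsquigarrow x}p_F^{(n)}(\tau_n)=\prod_nq_n(x).\qquad∎$$

### A.3. Proof of Theorem III.2

The function $M$ is continuous, concave and nondecreasing. Raising $c_n$ beyond $\max(Q/W_n)$ does not change it, so $\hat c$ exists. Define

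$$V_n=\min\{\max\{W_n,a_n\pi_n\},\,b_n\pi_n\},\qquad P=\prod_nV_n,\qquad K=\int P.$$

By (6), $\int(W_n-V_n)_+\le\eta_n$ and $\int(V_n-W_n)_+\le\gamma_n$. The ratio $P/\pi$ varies by a factor of at most $e^L$, so Lemma A.3 gives

$$P\le Ke^L\pi,\qquad\mathrm{TV}(P/K,\pi)\le\tanh(L/4).\tag{8}$$

Put $H(c)=K-M(c)+2\,c\cdot\eta$. The server does not know $K$, but $\hat c$ minimizes $H$ all the same.

*Step 1: $H$ bounds the error.* Since $f_c(V)\le P$, Lemma A.1 gives $\int(g_c-P)_+\le c\cdot\eta$. Consequently,

$$M(c)\le K+c\cdot\eta,\qquad c\cdot\eta\le H(c).\tag{9}$$

In particular, $\int(g_c-P)_+\le H(c)$. Also,

$$\int(P-g_c)_+=K-M(c)+\int(g_c-P)_+\le H(c).$$

Apply Lemma A.2 and (8), and marginalize to $\mathcal X$. For every $c\geq0$,

$$\mathrm{TV}(\hat\pi_c,\pi)\le\tanh(L/4)+H(c)/K.\tag{10}$$

This also holds when $M(c)=0$, because then $H(c)\ge K$.

*Step 2: the minimum of $H$.* Lemma A.1 in the other direction gives

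$$M(c)\ge\int f_c(V)-c\cdot\gamma=K-\int\big(P-\min_nc_nV_n\big)_+-c\cdot\gamma.$$

Given $C\ge0$, take $c_n=Ke^LC_n/a_n$. Then $c_nV_n\ge Ke^LC_n\pi_n$, and (8) yields

$$H(c)\le Ke^L\Big[\sum_x\big(\pi-\min_nC_n\pi_n\big)_++\sum_nC_n\frac{\gamma_n+2\eta_n}{a_n}\Big].$$

Minimizing over $C$ and using (5),

$$\min_cH(c)\le Ke^L\,\Phi\big((\gamma+2\eta)/a\big).\tag{11}$$

Together, (10) and (11) prove (7).

If $\gamma=\eta=0$, then $V=W$ and $\hat c$ maximizes $M$, so $g_{\hat c}=Q=P$. Hence $\hat\pi_{\hat c}/\pi$ varies by a factor of at most $e^L$, and Lemma A.3 gives the Jeffreys bound. ∎

### A.4. Proof of Corollary III.3

Take $a_n=b_n=Z_ne^{\bar\zeta_n}$, so that $L=0$. The reported scalar equals $\int(W_n-b_n\pi_n)_+$. Set $\gamma_n=\int(b_n\pi_n-W_n)_+$.

Under $p_F^{(n)}$, the variable $\rho_n=\pi_n/W_n=e^{-\zeta_n}/Z_n$ has median $1/b_n$. A median minimizes the mean absolute deviation, so

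$$\frac{\gamma_n+\eta_n}{b_n}=\mathbb E|\rho_n-1/b_n|\le\mathbb E|\rho_n-1|=2\varepsilon_n.$$

Thus $(\gamma+2\eta)/a\le4\varepsilon$, and (7) applies. ∎

### A.5. Proof of Theorem III.4

Both lower bounds use the two-point method. If two instances give the server the same input, its error on one of them is at least half the TV distance between their product targets.

**Part (a), upper bound.** For $\lambda>0$, let

$$G_\lambda=\lambda f_{C/\lambda}(W)=\min\{\lambda Q,\ C_1W_1,\dots,C_NW_N\}.$$

This is continuous and nondecreasing in $\lambda$, tends to zero as $\lambda\to0$, and is constant for large $\lambda$. If $\int G_\lambda=1$ for some $\lambda$, let $G=G_\lambda$. Otherwise all the integrals are below one, and we let $G$ be the normalization of $G_\lambda$ for $\lambda$ in the constant range. The server outputs the $\mathcal X$-marginal of $G$, which is a capped product.

Let $\lambda^*=1/\sum_x\prod_n\pi_n(x)$. By assumption, $\lambda^*f_{C/\lambda^*}(\pi_1,\dots,\pi_N)=\pi$. Since $\int(W_n-\pi_n)_+=\int(\pi_n-W_n)_+=\varepsilon_n$, Lemma A.1 bounds both $\int(G_{\lambda^*}-\pi)_+$ and $\int(\pi-G_{\lambda^*})_+$ by $C\cdot t$.

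By monotonicity, either $G\ge G_{\lambda^*}$ everywhere or $G\le G_{\lambda^*}$ everywhere. In the first case, $\mathrm{TV}(G,\pi)=\int(\pi-G)_+\le C\cdot t$. In the second, $\mathrm{TV}(G,\pi)=\int(G-\pi)_+\le C\cdot t$.

**Part (a), lower bound.** Fix an integer $k\geq1$ and put $k_n=\lfloor2C_nt_n(k-1)\rfloor$, so that $\sum_nk_n<k$. Take a graph of depth one whose terminal states are divided into:

- a block $B$ of size $k-\sum_nk_n$;
- blocks $A_n^+$ and $A_n^-$ of size $k_n$, for each $n$;
- a block $U$ of large size $m$.

For $\sigma\in\{+,-\}$, let $u_n^\sigma=1/m$ on $A_n^{-\sigma}$ and $u_n^\sigma=1$ on the rest of $\mathcal X\setminus U$. On $U$, let $u_n^\sigma$ be the constant for which $\sum_xu_n^\sigma(x)=C_nk$. Since $|\mathcal X\setminus U|<2k\le C_nk$, this constant lies in $(0,C_nk/m]$. Hence $0<u_n^\sigma\le1$ for large $m$.

Set $\pi_n^\sigma=u_n^\sigma/(C_nk)$. The product $\prod_nu_n^\sigma$ equals one on the $k$ states of $B\cup\bigcup_nA_n^\sigma$, so

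$$\pi^\sigma\le u_n^\sigma/k=C_n\pi_n^\sigma.$$

Because $N\ge2$, the sum of this product over all other states is $O(1/m)$. Therefore $\mathrm{TV}(\pi^+,\pi^-)\to\sum_nk_n/k$ as $m\to\infty$, and this limit tends to $2\,C\cdot t$ as $k\to\infty$.

Let client $n$ sample from $(\pi_n^+ +\pi_n^-)/2$. Its error in either instance is at most $k_n/(2C_nk)\le t_n$. Swapping each $A_n^+$ with $A_n^-$ exchanges the instances and fixes the policies, so the reported scalars also agree. The two-point argument finishes the proof.

**Part (b).** Let $(h_n)$ attain (4), and put $h=\sum_nh_n$. Choose $B\subset\mathcal X$ with $\frac13\le\pi(B)\le\frac23$: take an atom of mass at least $\frac13$ if there is one, and otherwise add atoms until the mass first reaches $\frac13$. Replacing $B$ by its complement if needed, we have $\sum_{x\in B}\pi(x)h(x)\ge\Phi(t)/2$.

Define

$$v_n=1-\tfrac12h_n\mathbf 1_B,\qquad z_n=\sum_x\pi_nv_n,\qquad\pi_n'=\pi_nv_n/z_n.$$

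Since $z_n\le1$, we have $\mathrm{TV}(\pi_n,\pi_n')\le1-z_n\le t_n$. Let client $n$ satisfy TB for $\pi_n'$. Then $W_n=\pi_n'$, and its error is at most $t_n$ for both families.

The new product target is $\pi'=\pi v/z$, where $v=\prod_nv_n$ and $z=\sum_x\pi v$. As $0\le h\le1$,

$$1-\tfrac12h\mathbf 1_B\le v\le e^{-h\mathbf 1_B/2}\le1-(1-e^{-1/2})\,h\mathbf 1_B.$$

Thus $z\ge\frac12$ and $1-z\ge(1-e^{-1/2})\Phi(t)/2$. Since $v=1$ outside $B$,

$$\tfrac12\mathrm{TV}(\pi,\pi')\ge\tfrac12\pi(B^c)\Big(\frac1z-1\Big)\ge\frac{1-e^{-1/2}}{12}\,\Phi(t)\ge\frac{\Phi(t)}{31}.$$

Finally, if $(h_n')$ is feasible in (4) for the primed family, then $(h_n'v_n)$ is feasible for the original one. Since $\pi'\le2\pi v_n$ for every $n$, it follows that $\Phi'(t)\le2\Phi(t)$. ∎

### A.6. Proof of Theorem III.5

Let $Y_n$ consist of $\mathcal D_n$ and client $n$'s private randomness. Given $X=x$, the $Y_n$ are independent, and the law of $Y_n$ has density $\pi_n(x)/p(x)$ with respect to its marginal law. Hence $s_n=q_n/\pi_n$ satisfies

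$$\mathbb E[s_n(x)\mid X=x]=\frac{\bar q_n(x)}{p(x)}=:\bar s_n(x).$$

Put $r_n=s_n/\bar s_n$ and $r=\prod_nr_n$. Then $\hat\pi_{\rm cal}\propto\pi r$. Given $X$, the variables $r_n(X)$ are independent and have mean one, so $\mathbb E\,r(X)=1$.

Write $\pi[f]=\sum_x\pi(x)f(x)$. Since $\pi$ is the law of $X$ given $Y_1,\dots,Y_N$, we have $\mathbb E\,\pi[f]=\mathbb Ef(X)$ for every function $f$ determined by these variables.

**(a)** We may assume that the right-hand side is finite. We have $\mathrm{KL}(\pi\|\hat\pi_{\rm cal})=\log\pi[r]-\pi[\log r]$. By Jensen's inequality, the first term has expectation at most $\log\mathbb E\,r(X)=0$. For the second,

$$-\mathbb E\log r_n(X)=\mathbb E\,\mathrm{KL}(\pi_n\|q_n)-\mathrm{KL}(p\|\bar q_n).$$

**(b)** Lemma A.2 gives $\mathrm{TV}(\pi,\hat\pi_{\rm cal})\le\pi[|r-1|]$. Telescoping the product and using conditional independence, $\mathbb E|r(X)-1|\le\sum_n\mathbb E|r_n(X)-1|$. With all functions evaluated at $X$,

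$$\mathbb E|r_n-s_n|=\mathbb E\big[r_n\,|1-\bar s_n|\big]=\mathbb E|1-\bar s_n|\le\mathbb E|1-s_n|=2\,\mathbb E\,\mathrm{TV}(\pi_n,q_n).$$

The triangle inequality gives $\mathbb E|r_n-1|\le4\,\mathbb E\,\mathrm{TV}(\pi_n,q_n)$.

**(c)** Applying Jensen's inequality twice,

$$\mathcal D_J(\pi,\hat\pi_{\rm cal})=\hat\pi_{\rm cal}[\log r]-\pi[\log r]\le\log\frac{\pi[r^2]}{\pi[r]}-\pi[\log r]\le\log\pi[r^2]-2\pi[\log r].$$

The expectation of the right-hand side is at most $\log\mathbb E\,r(X)^2-2\,\mathbb E\log r(X)$. From $(s_n-a_n)(b_n-s_n)\ge0$ we get

$$\mathbb E[r_n^2\mid X]\le\frac{(a_n+b_n)\bar s_n-a_nb_n}{\bar s_n^2}\le\frac{(a_n+b_n)^2}{4a_nb_n}=\cosh^2\frac{L_n}2\le e^{L_n^2/4}.$$

Hoeffding's lemma, applied to $\log s_n$, gives

$$-\mathbb E[\log r_n\mid X]=\log\bar s_n-\mathbb E[\log s_n\mid X]\le L_n^2/8.$$

By conditional independence, the total is at most $\sum_n(L_n^2/4+L_n^2/4)$.

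**(d)** Repeat (a) with $\prod_ns_n$ in place of $r$, using $\mathbb E\prod_ns_n(X)=\sum_xp(x)\prod_n\bar s_n(x)$.

**Lower bound.** Let $X$ be uniform on $\{\pm1\}^N$. Let $\mathcal D_n=X_n$ with probability $e^{L_n}/(1+e^{L_n})$, and $\mathcal D_n=-X_n$ otherwise. Every client returns the same fixed uniform sampler. Then $\bar q_n=p$, and $q_n/\pi_n$ takes two fixed values with ratio $e^{L_n}$.

The output $\hat\pi$ of any aggregator does not depend on the data, and $\pi$ factorizes over coordinates. Therefore

$$\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)=\mathbb E\,\mathrm{KL}(\pi\|p)+\mathrm{KL}(p\|\hat\pi)\ge\sum_n\mathbb E\,\mathrm{KL}(\pi_n\|q_n)\ge\tfrac12\sum_n\tanh^2(L_n/2),$$

where the last step is Pinsker's inequality. ∎

## B. Additional theoretical results

### B.1. A finite-sample implementation

**Theorem B.1.** *Let $\xi,\delta\in(0,\frac12)$. There is a one-round protocol in which each client evaluates its reward on $O(\xi^{-1}\log(N/\delta))$ of its own samples and reports one scalar. The server draws*

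$$m=O\big(N\xi^{-1}[N\log(N/\xi)+\log(N/\delta)]\big)$$

*tuples from $\Omega$ and solves a linear program. With probability at least $1-\delta$, the resulting caps satisfy*

$$\mathrm{TV}(\hat\pi_{\hat c},\pi)\le\Delta:=8\,\Phi(36\varepsilon+30\xi\mathbf 1).$$

*On the same event, if $\Delta<1$, an exact sample from $\hat\pi_{\hat c}$ costs at most $1/(2N\xi)$ tuples in expectation.*

We use the following result of Li, Long and Srinivasan (2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite set, with pseudo-dimension $d$, and let $\kappa,\delta'\in(0,\frac12)$. Then $O\big(\kappa^{-1}[d\log(1/\kappa)+\log(1/\delta')]\big)$ independent samples ensure, with probability at least $1-\delta'$, that the empirical means satisfy

$$|\hat{\mathbb E}f-\mathbb Ef|\le\tfrac13(\hat{\mathbb E}f+\mathbb Ef+\kappa)\quad\text{for all }f\in\mathcal F.$$

*Proof. Clients.* Client $n$ computes an empirical median $\bar\zeta_n$ of $\zeta_n$ from $\ell$ samples. Define $a_n=b_n$, $\gamma_n$ and $\rho_n$ as in A.4, and let $e_n=\int(W_n-b_n\pi_n)_+$. From $\ell$ fresh samples, the client computes the mean $\hat e_n$ of $(1-e^{\bar\zeta_n-\zeta_n})_+$. It reports $\eta_n=2\hat e_n+2\xi$.

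By Hoeffding's inequality, except with probability $2e^{-\ell/8}$, both $\{\rho_n\ge1/b_n\}$ and $\{\rho_n\le1/b_n\}$ have probability at least $\frac14$ under $p_F^{(n)}$. Since $\mathbb E(\rho_n-1)_+=\mathbb E(1-\rho_n)_+=\varepsilon_n$, Markov's inequality then gives $|1/b_n-1|\le4\varepsilon_n$. Hence

$$1/b_n\le5,\qquad(\gamma_n+e_n)/b_n=\mathbb E|\rho_n-1/b_n|\le6\varepsilon_n.$$

By Bernstein's inequality, $|\hat e_n-e_n|\le(e_n+\xi)/2$ except with probability $2e^{-\ell\xi/10}$. In that case $e_n+\xi\le\eta_n\le3e_n+3\xi$.

For $\ell$ of the stated order, all these events hold with probability at least $1-\delta/2$. Then (6) holds with $L=0$ and $(\gamma+2\eta)/a\le36\varepsilon+30\xi\mathbf 1$. By (10) and (11), it remains to find $\hat c$ with $H(\hat c)\le8\min H$.

*Server.* Draw $\omega_1,\dots,\omega_m$ independently from the density $\bar W=\frac1N\sum_nW_n$, and put

$$\hat M(c)=\frac1m\sum_j\frac{g_c(\omega_j)}{\bar W(\omega_j)}.$$

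Let $\hat c$ maximize $\hat M(c)-4\,c\cdot\eta$ over $c\geq0$. This is a linear program in $m+N$ variables.

For $c>0$, the term $c_nW_n$ is the unique minimum in (3) on the set

$$A_n(c)=\{Q/W_n>c_n,\ \ W_k/W_n>c_n/c_k\text{ for all }k\ne n\}.$$

These sets are preimages of orthants of $\mathbb R^N$ under a fixed map, so they have VC dimension at most $N$. The functions $W_n\mathbf 1_{A_n(c)}/(N\bar W)$ therefore form a $[0,1]$-valued class of pseudo-dimension at most $N$.

Call $c>0$ *generic* if no term $c_nW_n$ ties with another term of (3) at any $\omega$. This excludes finitely many hyperplanes. At generic $c$, the true and empirical means of the function above are $\partial_nM(c)/N$ and $\partial_n\hat M(c)/N$.

Apply the cited result with $\kappa=\xi/N$ and $\delta'=\delta/(2N)$. With probability at least $1-\delta/2$, for all $n$ and all generic $c$,

$$\partial_n\hat M\le2\,\partial_nM+\xi/2,\qquad\partial_nM\le2\,\partial_n\hat M+\xi/2.$$

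A segment starting at a generic point contains finitely many non-generic points. Integrate along such segments, use $\xi\le\eta_n$, and extend by continuity. For all $0\le c\le c'$ we obtain

$$\hat M(c')-\hat M(c)\le2\,[M(c')-M(c)]+\tfrac12(c'-c)\cdot\eta,\tag{12}$$

and the same inequality with $M$ and $\hat M$ exchanged.

Let $c^*$ minimize $H$, with value $H^*$, and let $c'$ be the coordinatewise maximum of $c^*$ and $\hat c$. Write

$$y=c^*\cdot\eta,\qquad\hat y=\hat c\cdot\eta,\qquad U=M(c')-M(\hat c).$$

By (9), $y\le H^*$ and $M(c')-M(c^*)\le H^*+\hat y-y$. Optimality of $\hat c$ gives

$$\hat M(c')-\hat M(\hat c)+4\hat y\le\hat M(c')-\hat M(c^*)+4y.$$

Apply the two forms of (12), noting that $c'-\hat c\le c^*$ and $c'-c^*\le\hat c$:

$$\tfrac12U-\tfrac14y+4\hat y\le2(H^*+\hat y-y)+\tfrac12\hat y+4y.$$

That is, $U+3\hat y\le4H^*+\frac92y$. Since $M(c')\ge M(c^*)$,

$$H(\hat c)=K-M(c')+U+2\hat y\le(H^*-2y)+4H^*+\tfrac92y\le8H^*.$$

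*Sampling.* If $\Delta<1$, then $H(\hat c)<K$, so $M(\hat c)>2\,\hat c\cdot\eta\ge2N\xi\min_n\hat c_n$. In particular, all caps are positive. Take $n$ with the smallest cap, propose $\omega$ from $W_n$, and accept it with probability $g_{\hat c}(\omega)/(\hat c_nW_n(\omega))$. The accepted $x$ has law $\hat\pi_{\hat c}$, and the acceptance rate is $M(\hat c)/\hat c_n>2N\xi$. ∎

### B.2. Exponentially weighted targets

Theorem III.2 extends to $\pi\propto\prod_n\pi_n^{w_n}$ with $w_n>0$. Use the weighted product in $Q$, $P$ and $f_c$. As a function of $u_n$, $f_c$ becomes $\min\{ku_n^{w_n},c_nu_n,k'\}$. Where the first term is the minimum, its derivative is $w_nku_n^{w_n-1}\le w_nc_n$.

Lemma A.1 therefore holds with constants $\max(1,w_n)c_n$. The proof in A.3 then applies with $L=\sum_nw_n\log(b_n/a_n)$, and with $\gamma_n$ and $\eta_n$ multiplied by $\max(1,w_n)$ in both the objective and the bound.

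## C. Related work

**GFlowNets.** The closest work is da Silva et al. (2024a), whose problem and guarantees we extend. For streaming updates, da Silva et al. (2024b) bound the propagated error using the maximal likelihood of the new batch, or errors measured under the new posterior. They also use the standard unbiased estimate $W_n$ of a terminal probability. Hu et al. (2026) bound a single model's symmetric KL error by its expected loss under a coverage condition. Garipov et al. (2023) and Yoon et al. (2026) compose pretrained models at sampling time. We know of no earlier optimal guarantee for one-round product aggregation under average-case errors.

Replacing a reward by an unbiased estimate, as in Proposition III.1, is the idea behind pseudo-marginal methods (Andrieu and Roberts, 2009) and stochastic rewards (Bengio et al., 2023). The loss there is the Itakura–Saito divergence up to an additive term that does not depend on the model.

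**Robust statistics.** Truncating likelihood ratios is classical in testing (Huber, 1965), and is used in importance sampling (Ionides, 2008) and approximate rejection sampling (Block and Polyanskiy, 2023). Up to ties, our cap $n$ binds on a set of probability $2\eta_n$ under $W_n$. It is thus a multi-client analogue of the quantile truncation in trimmed means (Lugosi and Mendelson, 2021). The exposure is related to resilience (Steinhardt et al., 2018), which also measures the effect of deleting a little mass. Our setting differs in that both the weights and the distributions against which they are truncated are corrupted.

**Distributed Bayesian inference.** Multiplying local posteriors and dividing out the prior is the rule of the Bayesian committee machine (Tresp, 2000). The data-averaged posterior $\bar q_n$ underlies simulation-based calibration (Talts et al., 2018), and dividing a network's output by its average is an established device in speech recognition (Manohar et al., 2015). Our contribution in Theorem III.5 is the overlap-free error bounds for this correction and the accompanying lower bound.
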